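# On the elimination of short cycles from non-stratified logic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how long the cycles responsible for the inconsistency of a finite propositional logic program can be. Costantini analyzes the existence of stable models by putting a program in canonical form and examining the handles of all its cycles, which are collected in the Cycle Graph. As there may be exponentially many cycles, one would like to examine only the short ones, and to conclude at least that a small repair makes the program consistent. We show that this fails up to logarithmic length. Every program of size $m$ without positive cycles can be transformed, in polynomial time, into a canonical program of size $O(m)$ in which every cycle has $\Omega(\log m)$ atoms and $\Omega(\log m)$ handles. For programs with positive cycles the size is $O(m\log m)$. The transformation preserves the stable models up to the language. It also preserves exactly the number of atoms that must be redefined to make any given interpretation stable. Consequently, there are canonical programs with $n$ atoms, each occurring in a bounded number of rules, whose cycles all have length $\Omega(\log n)$ and which stay inconsistent until $\Omega(n)$ atoms are redefined. This length is optimal up to a factor $O(\log\log n)$. We derive a corresponding limit on Richardson's theorem about kernels of digraphs, and a hardness result for consistency checking.

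## 1 Introduction

A finite logic program without stable models must contain an odd dependency cycle (Fages 1994). Costantini (2006) refines this observation by describing how cycles act on one another through their *handles*. She introduces a *canonical form* that makes these connections explicit, proves that in a stable model every odd cycle has an active handle, and formulates conditions for consistency on the *Cycle Graph*, which has one vertex for each cycle. She also proposes to use this graph for locating and repairing inconsistencies.

The Cycle Graph may be exponentially large, so it is natural to ask whether its long cycles can be left out. An odd cycle with one handle forces the value of that handle, whereas an odd cycle with many handles only asks that one of them be active. Of course, a single long odd cycle can make a program inconsistent. But such a cycle uses many atoms, and changing one of them repairs it. One may therefore expect a program without short odd cycles to be *nearly* consistent.

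To make this precise, let the *distance from consistency* $\delta(\Pi)$ be the least number of atoms that must be redefined for $\Pi$ to have a stable model. The obvious way to eliminate the cycles shorter than $g$ is to stretch every dependency into a chain. This multiplies the size by about $g$ without increasing $\delta$, which agrees with the expectation.

The main result of this paper is that the factor $g$ can be avoided up to logarithmic length. Every program of size $m$ without positive cycles has a canonical counterpart of size

$$O(m+mg/\log m)$$

in which every cycle has at least $g$ atoms and $g$ handles. The two programs have the same stable models, up to the language, and the same distance from consistency. Thus the canonical form of such a program can be required to have no cycle shorter than $\log m$, at the price of a constant factor. In the other direction, for $6\le g\le m$, preserving the distance can require $\Omega(m+mg/(\log m\log\log m))$ atoms. We leave the factor $\log\log m$ open.

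The idea is to replace all the constraints of a program by one shared system of parity equations. The equations are attached to the directed edges of an expander graph, and their dependencies never reverse along an edge. They therefore have no short cycle if the expander has none. Expansion ensures that $k$ violated constraints cannot be concealed by changing fewer than $k$ equations.

The role of cycles has been studied further by Lin and Zhao (2004), Fichte and Szeider (2015) and Trinh et al. (2025). These works measure a program by the number of its cycles, or by the number of atoms needed to meet them. Repair distances similar to $\delta$ appear in Ulbricht et al. (2016).

The closest earlier results we know come from other areas. Seymour (1995) bounds the number of vertices needed to meet all cycles of a digraph, and Section 7 adapts his argument. However, cycles that are hard to meet need not cause any inconsistency. Gadouleau and Riis (2011) construct linear systems with many solutions and no short dependency cycle. A counting argument turns these into unsolvable systems that are hard to repair, but the equations grow with the required cycle length, so the distance is not proportional to the size. Neither work transforms arbitrary programs.

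We borrow four tools: the non-backtracking operator, whose connection with the cycle space is classical (Hashimoto 1989; Bass 1992); the use of expanders to enforce equalities (Papadimitriou and Yannakakis 1991); the greedy insertion of edges between distant vertices (Erdős and Sachs 1963); and binary level numberings (Janhunen 2004).

## 2 Preliminary Definitions

All programs are finite, propositional and normal. We write $At(\Pi)$ for the set of atoms of $\Pi$. The *size* of $\Pi$ is the number of occurrences of atoms in it. A set of atoms is identified with its characteristic vector. The symbol $\log$ denotes the binary logarithm, and all constants hidden in $O$ and $\Omega$ are absolute.

### 2.1 Semantics

Let $\Gamma(M)$ be the least model of the Gelfond–Lifschitz reduct $\Pi^M$. The set $M$ is *stable* if $\Gamma(M)=M$, and $\Pi$ is *consistent* if it has a stable model. The set $M$ is a *supported model* if it satisfies, for every atom $p$, the *equation of $p$*: the atom $p$ is true if and only if some rule with head $p$ has a true body.

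The *dependency graph* has an arc from the head of each rule to each atom in its body. The arc is positive or negative according to the literal. A directed cycle of this graph is a *dependency cycle*, and it is *odd* if it has an odd number of negative arcs. A program is *tight* if it has no positive cycle, that is, no dependency cycle made of positive arcs only.

We use three known facts (Fages 1991; 1994).

- **(F1)** A model $M$ is stable if and only if there are natural numbers $\ell_p$, for $p\in M$, such that every $p\in M$ is the head of a rule whose body is true and whose positive atoms $q$ all satisfy $\ell_q<\ell_p$.
- **(F2)** The stable models of a tight program are its supported models.
- **(F3)** A program without odd dependency cycles is consistent.

### 2.2 Cycles, handles and canonical programs

The following notions are from Costantini (2006); see also Costantini and Provetti (2005). A *cycle* is a set of rules $\lambda_i\leftarrow \mathit{not}\ \lambda_{i+1},\Delta_i$ with distinct heads, the indices being taken cyclically. The nonempty conjunctions $\Delta_i$ are its *AND handles*. A further rule $\lambda_i\leftarrow\Delta$ with nonempty body is *auxiliary* to the cycle, and $\Delta$ is an *OR handle*. A handle does not mention the head of its own rule. The Cycle Graph has an edge from $C'$ to $C$ for each handle of $C$ whose atom lies on $C'$.

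**Definition 1.** A program is *canonical* if:

1. its well-founded model leaves every atom undefined;
2. it is tight;
3. every atom occurs in a head and in a body, and lies on a cycle;
4. every rule belongs to a cycle or is auxiliary to one;
5. every handle of a cycle is a single literal whose atom is not on that cycle.

We call a program *simple* if all its rules have the form $p\leftarrow \mathit{not}\ q$. The cycles of a simple program are exactly its dependency cycles, and all its handles are OR handles. Our transformation produces simple programs.

For other programs the two notions of cycle must be distinguished. Consider for instance

$$\begin{array}{llll}
a\leftarrow \mathit{not}\ b & \quad b\leftarrow \mathit{not}\ a & \quad c\leftarrow \mathit{not}\ d & \quad d\leftarrow \mathit{not}\ c\\
a\leftarrow \mathit{not}\ c & \quad b\leftarrow \mathit{not}\ d & \quad c\leftarrow a & \quad d\leftarrow b.
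\end{array}$$

This program is canonical, and its only cycles are the even ones on $\{a,b\}$ and $\{c,d\}$. Yet its four equations have no solution. So conditions on odd cycles alone, such as those of Costantini (2006), do not ensure consistency when handles may be positive. Our proofs use only the definitions of that paper, and our upper bound is stated for dependency cycles.

## 3 Distance from consistency

For $K,M\subseteq At(\Pi)$, let $\Pi[K,M]$ be obtained from $\Pi$ by deleting the rules with head in $K$ and adding the atoms of $K\cap M$ as facts.

**Definition 2.** The *cost* of $M$, written $\mathrm{cost}_\Pi(M)$, is the least size of a set $K$ such that $M$ is a stable model of $\Pi[K,M]$. The *distance from consistency* is $\delta(\Pi)=\min_M \mathrm{cost}_\Pi(M)$.

The stable models are the sets of cost zero. More elaborate repairs than those of Definition 2 do not help, as the next lemma shows. In particular, adding or deleting fewer than $\delta(\Pi)$ rules or handles leaves $\Pi$ inconsistent.

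**Lemma 1.**

1. Let $\Pi^*$ be a program, possibly with new atoms, that has the same rules as $\Pi$ for every head in $At(\Pi)\setminus K$. If $M^*$ is a stable model of $\Pi^*$, then $\mathrm{cost}_\Pi(M^*\cap At(\Pi))\le |K|$.
2. If $\Pi$ is tight, then $\mathrm{cost}_\Pi(M)$ is the number of atoms whose equation fails in $M$.

*Proof.* For (1), put $M=M^*\cap At(\Pi)$. The rules of $\Pi$ with head outside $K$ belong to $\Pi^*$, so $M$ is a model of $\Pi[K,M]$. For $p\in M\setminus K$, the rule that (F1) provides in $\Pi^*$ belongs to $\Pi$. The other atoms of $M$ are facts of $\Pi[K,M]$. Hence $M$ is a stable model of $\Pi[K,M]$ by (F1).

For (2), the program $\Pi[K,M]$ is tight. By (F2), it has the stable model $M$ exactly when $K$ contains every atom whose equation fails. ∎

Consider for instance the canonical program

$$L_r=\{\,p_i\leftarrow \mathit{not}\ p_i : 1\le i\le r\,\},$$

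which has $\delta(L_r)=r$. If each self-loop is replaced by a cycle of odd length $g$, the distance is still $r$, but it is now only a fraction $1/g$ of the number of atoms.

Notice that positive cycles give an easy way to force a large distance. Take any digraph, and give each vertex one rule for every choice of signs for its out-neighbors. In a stable model $M$ of $\Pi[K,M]$ all atoms outside $K$ are true, and by (F1) the levels decrease along the arcs between them. Thus $K$ must meet every cycle of the digraph. Canonical programs cannot use this device: by Lemma 1(2), their equations themselves have to be hard to satisfy.

## 4 Constraints and networks

We pass from a program to its canonical counterpart through two intermediate representations.

**Definition 3.** A *constraint system* $\Psi$ consists of a set $X$ of Boolean variables and circuits $\psi_1,\dots,\psi_r$ over $X$. A gate computes any Boolean function of one or two inputs. Different circuits share no gates, and each has an output gate to which all its gates lead. The *size* of $\Psi$ is the number of variables and gates. An assignment $x$ *violates* $\psi_i$ if $\psi_i(x)=1$, and $\mathrm{cost}_\Psi(x)$ is the number of violated circuits.

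**Definition 4.** A *network* $N$ is a finite set of Boolean variables, called *nodes*. Each node $v$ *reads* a nonempty set $In(v)$ of nodes and has a function $f_v$ of their values, which may ignore some of its arguments. The node $v$ *fails* under an assignment $y$ if $y_v\ne f_v(y)$, and $\mathrm{cost}_N(y)$ is the number of failing nodes. The graph of $N$ has an arc from $v$ to every node of $In(v)$. The *girth* of $N$ is the length of a shortest directed cycle of this graph.

Programs, constraint systems and networks thus all have variables and a cost function.

**Definition 5.** Let $A$ and $B$ be objects of any of these kinds. We say that $B$ *simulates* $A$ if the variables of $A$ are among those of $B$ and:

1. for every assignment $x$ of $A$, $\mathrm{cost}_A(x)$ is the minimum of $\mathrm{cost}_B(y)$ over the extensions $y$ of $x$;
2. every $x$ of cost zero has exactly one extension of cost zero.

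Simulation is transitive. If one program simulates another, then they have the same distance from consistency, and restriction is a bijection between their stable models.

**Lemma 2.** A program $\Pi$ of size $m\ge2$ is simulated by a constraint system of size $O(m\log m)$, and of size $O(m)$ if $\Pi$ is tight.

*Proof.* If $\Pi$ is tight, take for each atom a circuit that detects the failure of its equation, and apply Lemma 1(2).

In general, let $n=|At(\Pi)|$. For each atom $p$ add $\lceil\log(n+1)\rceil$ variables, which represent a number $\ell_p$. Let $R_p$ be the set of rules with head $p$ and true body. The circuit $\psi_p$ detects the failure of the following requirement. If $R_p$ is empty, then $p$ is false and $\ell_p=0$. Otherwise $p$ is true and

$$\ell_p=1+\min_{\rho\in R_p}\ \max_{q\in pos(\rho)}\ell_q ,$$

where $pos(\rho)$ is the set of positive body atoms of $\rho$, and an empty maximum is $0$. These circuits use $O(\log m)$ gates for each occurrence of an atom.

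Let an assignment extend $M$, and let $K$ be the set of atoms whose circuits it violates. By (F1), $M$ is a stable model of $\Pi[K,M]$.

Conversely, let $M$ be a stable model of $\Pi[K,M]$, and let $T$ be the immediate consequence operator of its reduct. For $p\in M$ let $\ell_p$ be the least $t$ with $p\in T^t(\emptyset)$, so that $\ell_p\le n$. For $p\notin M$ let $\ell_p=0$. All requirements outside $K$ then hold. This proves condition 1 of Definition 5.

Finally, suppose that no circuit is violated, and take $K=\emptyset$. Induction on $t$ shows that an atom $p\in M$ satisfies $\ell_p\le t$ exactly when $p\in T^t(\emptyset)$. So $M$ determines all the numbers $\ell_p$, which is condition 2. ∎

To *expand* a network means to replace each node $v$ by a *block*, consisting of a list of new nodes followed by $v$. Every node of the block reads only nodes of the original set $In(v)$ and earlier nodes of the block. We require that, whenever no new node of the block fails, the new function of $v$ takes the value $f_v(y)$.

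**Lemma 3.** An expansion of $N$ simulates $N$.

*Proof.* The blocks are disjoint. If $v$ fails in $N$ under $y$, then some node of its block fails under every extension of $y$. There is exactly one extension under which no new node fails, and its failing nodes are those that fail in $N$. ∎

**Lemma 4.** Let $N$ be a strongly connected network of girth at least $g$, in which every node reads at most 14 nodes. Then $N$ is simulated by a simple canonical program of size $O(|N|)$, in which every cycle has at least $g$ atoms and $g$ handles. If every node is read by at most $d$ nodes, then every atom occurs in $O(d)$ rules.

*Proof.* For each node $v$ introduce the following rules, where $u$ ranges over $In(v)$, and $\sigma$ over the assignments to $In(v)$ with $f_v(\sigma)=1$. All atoms other than nodes are new.

$$\begin{array}{ll}
\bar u_v\leftarrow \mathit{not}\ u &\\
c_{v,\sigma}\leftarrow \mathit{not}\ u \quad\text{if }\sigma_u=1 &\qquad c_{v,\sigma}\leftarrow \mathit{not}\ \bar u_v\quad\text{if }\sigma_u=0\\
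e_{v,i}\leftarrow \mathit{not}\ u &\qquad e_{v,i}\leftarrow \mathit{not}\ \bar u_v\qquad (i=1,2)\\
v\leftarrow \mathit{not}\ c_{v,\sigma} &\qquad v\leftarrow \mathit{not}\ e_{v,i}\qquad (i=1,2)
\end{array}$$

Then replace each rule $p\leftarrow \mathit{not}\ q$ by a chain

$$p\leftarrow \mathit{not}\ a,\qquad a\leftarrow \mathit{not}\ b,\qquad b\leftarrow \mathit{not}\ q$$

with two new atoms of its own. The bounds on size and occurrences follow because $|In(v)|\le14$.

By Lemma 1(2), this program has the same cost function as the network formed by its equations. Suppose that the equations of the new atoms hold. Then $e_{v,1}$ and $e_{v,2}$ are true, and $c_{v,\sigma}$ is false exactly when $In(v)$ has the values $\sigma$. So the equation of $v$ says that $v$ has the value of $f_v$. The program is therefore an expansion of $N$, and Lemma 3 applies.

We now check Definition 1. Every atom heads a rule and every body is a single negative literal. Hence the program is tight, $\Gamma(\emptyset)$ is the set of all atoms, and $\Gamma$ maps that set to $\emptyset$. The well-founded model therefore leaves every atom undefined.

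In the dependency graph, $v$ reaches every atom of its block and every node of $In(v)$, and every new atom reaches a node. The graph is thus strongly connected, so every atom and every rule lies on a cycle.

Let $p\leftarrow \mathit{not}\ a$ be a rule that is not in a cycle $C$, although $p$ is on $C$. Then $p$ has at least two rules, so this rule is the first of a chain. The atom $a$ occurs in no other body, and hence is not on $C$. The program is canonical.

Finally, the nodes visited by a cycle of the program form a cycle of $N$, so there are at least $g$ of them. Each has at least two rules, and so contributes a handle of its own. ∎

## 5 A system of equations without short cycles

In this section we construct the equations that will enforce all the constraints together. For a set $U$ of vertices of an undirected graph, let $\partial U$ be the set of edges with exactly one end in $U$.

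**Proposition 1.** Given $s\ge1$, one can construct, in time polynomial in $s$, a connected simple 14-regular graph $G=(V,E)$ such that:

1. $\max(64,\,8(s+1))\le|V|=O(s)$;
2. $G$ has no cycle shorter than $\frac18\log|V|$;
3. $|\partial U|\ge2|U|$ whenever $|U|\le|V|/2$.

*Proof.* For each prime $q\ge17$ with $q\equiv1\pmod4$, Lubotzky et al. (1988) construct an explicit connected 14-regular graph with $q(q^2-1)$ or $q(q^2-1)/2$ vertices. Its girth is at least $2\log_{13}q$, and its second largest adjacency eigenvalue is at most $2\sqrt{13}$. The girth exceeds 2 and is at least $\frac23\log_{13}|V|$, which gives simplicity and (2). The eigenvalue bound on cuts (Alon and Milman 1985) gives

$$|\partial U|\ge(14-2\sqrt{13})\,|U|\,|V\setminus U|/|V|,$$

and hence (3). The ratio of consecutive primes congruent to 1 modulo 4 is bounded, so $q$ can be chosen to satisfy (1). ∎

Each edge $\{u,v\}$ of $G$ gives two *cells* $uv$ and $vu$. The cell $uv$ reads the 13 cells $wu$ with $w\ne v$, and its function is their sum. Here and below, sums of truth values are taken modulo 2. The failing cells are the nonzero coordinates of the linear map

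$$(\Phi y)_{uv}=y_{uv}+\sum_{w\sim u,\ w\ne v}y_{wu}.$$

Writing $S_u=\sum_{w\sim u}y_{wu}$, we have

$$(\Phi y)_{uv}=S_u+y_{uv}+y_{vu}. \tag{1}$$

**Lemma 5.** The network of cells is strongly connected and has girth at least $\frac18\log|V|$. There is a set $I$ of at least $6|V|$ cells such that every assignment to $I$ extends to exactly one solution of $\Phi y=0$.

*Proof.* A cycle of cells describes a closed walk in $G$ that never immediately reverses an edge. Such a walk contains a cycle of $G$, which gives the girth.

Any two cells entering a vertex $u$ are read by a common cell leaving $u$, and every cell leaving $u$ reads a cell entering $u$. So all cells incident with $u$ lie in one weak component. Since $G$ is connected, the network is weakly connected. Each cell reads 13 cells and is read by 13, so the network is strongly connected.

By (1), the kernel of $\Phi$ contains every $y$ with $y_{uv}=y_{vu}$ on all edges and $S_u=0$ at all vertices. Its dimension is therefore at least $|E|-|V|=6|V|$. Let $I$ be the set of free variables left by Gaussian elimination on $\Phi y=0$. ∎

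Fix a maximal matching of $G$, and let $J$ contain one of the two cells of each matching edge. Each edge of the matching meets at most 27 edges, itself included, so

$$|J|\ge 7|V|/27>|V|/4.$$

The next lemma says that if the equations of $k$ cells of $J$ are negated, then at least $k$ cells fail under every assignment. We write $|z|$ for the number of nonzero coordinates of $z$.

**Lemma 6.** If the vector $b$ is zero outside $J$, then $|\Phi y+b|\ge|b|$ for every $y$.

*Proof.* Let $B$ be the set of edges that have a cell on which $b$ is nonzero. Then $B$ is a matching and $|B|=|b|$. Let $U$ be the smaller of the sets $\{u:S_u=0\}$ and $\{u:S_u=1\}$.

By (1), the two coordinates of $\Phi y$ on an edge $\{u,v\}$ sum to $S_u+S_v$, which is 1 exactly on $\partial U$. The two coordinates of $b$ sum to 1 exactly on $B$. Hence every edge of the symmetric difference $B\,\triangle\,\partial U$ carries a nonzero coordinate of $\Phi y+b$.

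Since $B$ is a matching, $|B\cap\partial U|\le|U|$. Therefore

$$|\Phi y+b|\ \ge\ |B|+|\partial U|-2|B\cap\partial U|\ \ge\ |B|+2|U|-2|U|\ =\ |b|.\qquad∎$$

## 6 Eliminating short cycles: Main Result

The cells of $I$ will hold the variables of a constraint system, and each violated constraint will negate the equation of one cell of $J$. It remains to choose these cells without closing a short cycle.

**Proposition 2.** A constraint system $\Psi$ of size at most $s$ is simulated by a strongly connected network that has $O(s)$ nodes and girth at least $\frac18\log s$, and in which every node reads at most 14 nodes.

*Proof.* Let $\Psi$ have variables $X$ and circuits $\psi_1,\dots,\psi_r$, so that $r\le s$. Take $G$, $I$ and $J$ as in Section 5, and identify $X$ with a subset of $I$. Add a circuit $\psi_0$, a chain of binary OR gates, that computes the disjunction of the variables in $I\setminus X$. The resulting system $\Psi'$ has variable set $I$ and size $O(s)$. It simulates $\Psi$, since $\psi_0$ is violated unless all the added variables are zero. So it suffices to simulate $\Psi'$.

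The nodes of the network $N$ are the cells and the gates of $\Psi'$. Gates keep their inputs and functions. Let $o_i$ be the output gate of $\psi_i$. For $i=0,\dots,r$ in turn, we choose a cell $j_i\in J$ not chosen before, let it read $o_i$, and add $y_{o_i}$ to its function. At every stage each node reads at most 14 nodes.

*Girth.* Before any choice is made, no cell reads a gate, so the only cycles are those of Lemma 5. Put $h=\lfloor\log_{14}(|V|/8)\rfloor$. When $j_i$ is to be chosen, the number of nodes reachable from $o_i$ by fewer than $h$ arcs, in the network built so far, is at most

$$1+14+\dots+14^{h-1}<|V|/8 .$$

At most $r<|V|/8$ cells have already been chosen. Since $|J|>|V|/4$, we can choose $j_i$ outside both sets.

A cycle created by this step consists of the arc from $j_i$ to $o_i$ and a path from $o_i$ to $j_i$ that was already present. Its length is at least

$$h+1>\log_{14}(|V|/8)\ge\tfrac12\log_{14}|V|\ge\tfrac18\log|V| ,$$

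where we used $|V|\ge64$. As $|V|\ge s$, the girth bound follows.

*Connectivity.* The cells are strongly connected. Every gate of $\psi_i$ is reachable from $j_i$ and reaches a cell. So $N$ is strongly connected.

*Cost.* Let $y$ be an assignment to $N$, and let $x$ be its restriction to $I$. Define $b$ by $b_{j_i}=y_{o_i}$, all other coordinates being zero. With $\Phi$ applied to the values of the cells, the number of failing cells is $|\Phi y+b|$. By Lemma 6, this is at least the number of indices $i$ with $y_{o_i}=1$.

If $x$ violates $\psi_i$ but $y_{o_i}=0$, then some gate of $\psi_i$ fails. As the circuits share no gates, we obtain $\mathrm{cost}_N(y)\ge \mathrm{cost}_{\Psi'}(x)$.

Conversely, given $x$, extend it to the solution of $\Phi y=0$ provided by Lemma 5, and evaluate all gates correctly. The failing nodes are then exactly the cells $j_i$ with $\psi_i(x)=1$. So this extension has cost $\mathrm{cost}_{\Psi'}(x)$.

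*Uniqueness.* Suppose that $\mathrm{cost}_N(y)=0$. Then $x$ violates no circuit and all gates are correct, so $b=0$ and $\Phi y=0$. By Lemma 5, $y$ is the extension just described. ∎

**Theorem 1.** Let $\Pi$ be a program of size $m\ge2$, and let $g\ge1$. In time polynomial in $m$ and $g$ one can construct a simple canonical program $\Pi'$, with $At(\Pi)\subseteq At(\Pi')$, such that:

1. every cycle of $\Pi'$ has at least $g$ atoms and at least $g$ handles;
2. restriction to $At(\Pi)$ is a bijection from the stable models of $\Pi'$ to those of $\Pi$;
3. for every $M\subseteq At(\Pi)$,
$$\mathrm{cost}_\Pi(M)=\min\{\mathrm{cost}_{\Pi'}(M') : M'\cap At(\Pi)=M\},$$
and in particular $\delta(\Pi')=\delta(\Pi)$;
4. the size of $\Pi'$ is $O(m+mg/\log m)$ if $\Pi$ is tight, and $O(m\log m+mg)$ in general.

*Proof.* Take the constraint system of Lemma 2, and let $s$ be the larger of its size and $m$. Proposition 2 gives a network with $O(s)$ nodes and girth at least $\frac18\log m$.

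Put $t=\lceil8g/\log m\rceil$, and expand each node $v$ into a block $v^1,\dots,v^t=v$. The node $v^1$ reads $In(v)$ and computes $f_v$, and each later node copies the preceding one. This multiplies the number of nodes and the girth by $t$, and preserves strong connectivity.

Now apply Lemma 4. The resulting program has size $O(ts)$ and satisfies (1) and (4). By Lemma 3 and transitivity it simulates $\Pi$, which gives (2) and (3). All steps take polynomial time, the cells $j_i$ being found by breadth-first search. ∎

**Corollary 1.** There are constants $c,\varepsilon,d>0$ and simple canonical programs with an arbitrarily large number $n$ of atoms such that every atom occurs in at most $d$ rules, every cycle has at least $c\log n$ atoms and $c\log n$ handles, and $\delta\ge\varepsilon n$.

*Proof.* Apply Theorem 1 to $L_r$ with $g=\log(2r)$. The result has distance $r$ and $n=\Theta(r)$ atoms. Each circuit $\psi_i$, for $i\ge1$, can be taken to be a single gate that reads $p_i$ and has constant value 1. Then every node is read by at most 14 nodes, and Lemma 4 bounds the occurrences. ∎

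## 7 How long the odd cycles can be

We now show that the construction is close to the best possible. The proof is the region-growing argument of Seymour (1995), adapted to odd cycles. It applies to all programs, canonical or not.

**Theorem 2.** Let $\Pi$ have $n\ge2$ atoms and no odd dependency cycle shorter than $g$, where $g\ge6$ is an integer. Then

$$\delta(\Pi)\le\frac{9\,n\,\ln n\,\ln\log n}{g}.$$

*Proof.* Put $R=\lfloor(g-2)/4\rfloor$, so that $R\ge g/9$, and put $\lambda=(\ln\log n)/R$. We prove by induction on $k$ that the odd cycles of any induced subgraph $H$ of the dependency graph with $k\ge1$ vertices can be met by at most $\lambda k\ln k$ vertices. For $k=n$ this gives the theorem: deleting the rules for these atoms leaves a consistent program by (F3), and Lemma 1(1) applies.

We may assume that $H$ has an odd cycle. We claim that there are vertices $u,v$ with no path of length at most $2R$ from $u$ to $v$ in $H$. Suppose otherwise. Fix a vertex $z$, and choose for each vertex $a$ a path $P_a$ from $z$ to $a$ and a path $Q_a$ back, both of length at most $2R$. Let the parity of a walk be that of its number of negative arcs.

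An odd closed walk contains an odd cycle, so every closed walk of length at most $4R+1<g$ is even. For an arc $e$ from $a$ to $b$, this applies to $P_aeQ_b$ and to $P_bQ_b$. Hence the parity of $e$ is the sum of the parities of $P_a$ and $P_b$. Summing along a cycle shows that every cycle of $H$ is even, a contradiction.

The vertices within distance $R$ from $u$ and the vertices within distance $R$ to $v$ thus form disjoint sets. After reversing all arcs and exchanging $u$ and $v$ if necessary, we may assume that the first set has at most $k/2$ elements. Let $B_i$ be the set of vertices within distance $i$ from $u$, and put $k_i=|B_i|$ and $a_i=\ln(k/k_i)$.

We have $a_0=\ln k$ and $a_R\ge\ln2$, so $a_0/a_R\le\log n$. Consequently, for some $i<R$,

$$a_{i+1}\ge e^{-\lambda}a_i\ge(1-\lambda)a_i .$$

Delete the layer $B_{i+1}\setminus B_i$. Its size is

$$k_{i+1}-k_i\ \le\ k_{i+1}\ln(k_{i+1}/k_i)\ =\ k_{i+1}(a_i-a_{i+1})\ \le\ \lambda k_{i+1}\ln(k/k_i).$$

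No remaining arc leaves $B_i$, so every remaining cycle lies inside $B_i$ or outside $B_{i+1}$. Both parts have fewer than $k$ vertices. By induction, the total number of deleted vertices is at most

$$\lambda\big(k_{i+1}\ln(k/k_i)+k_i\ln k_i+(k-k_{i+1})\ln k\big)\le\lambda k\ln k.\qquad∎$$

**Corollary 2.**

1. Let $m=2r$ be the size of $L_r$, and let $6\le g\le m$. A program with the same distance as $L_r$ and no odd dependency cycle shorter than $g$ has $\Omega(m+mg/(\log m\log\log m))$ atoms.
2. Let $D(n,g)$ be the largest distance from consistency of a canonical program with at most $n$ atoms and no odd dependency cycle shorter than $g$. For large $n$ and $\log n\le g\le\sqrt n$,
$$D(n,g)=\Omega\!\left(\frac{n\log n}{g}\right)\qquad\text{and}\qquad D(n,g)=O\!\left(\frac{n\log n\log\log n}{g}\right).$$

*Proof.* In (1), the number $n$ of atoms is at least the distance $r$. If $n\ge m^2$, the bound is immediate. Otherwise $\log n\le2\log m$, and the bound follows from Theorem 2.

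The upper bound in (2) is Theorem 2. For the lower bound, apply Theorem 1 to $L_r$ with $r=\lfloor\gamma n(\log n)/g\rfloor$, where $\gamma>0$ is a small constant. For large $n$ we have $\sqrt n\le r\le\gamma n$. The resulting program has distance $r$ and size $O(r+rg/\log n)=O(\gamma n)$. This is at most $n$ if $\gamma$ is small enough. ∎

## 8 Usefulness of the results

### 8.1 Truncating the Cycle Graph

Theorem 2 gives a syntactic guarantee of approximate consistency. For fixed $\eta>0$, excluding the odd dependency cycles up to length $O(\eta^{-1}\log n\log\log n)$ ensures that redefining $\eta n$ atoms is enough.

Corollary 1 shows that, for small $\eta$, this length cannot be lowered to $c\log n$. The guarantee fails there even if short even cycles are excluded as well, every atom has boundedly many occurrences, and every cycle has logarithmically many handles. Nor does it help to exclude the *opposite* and *contrary* handles of Costantini (2006). These require an AND handle or a positive handle, and simple programs have neither.

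More generally, take $g=\log m$ in Theorem 1. The part of the Cycle Graph formed by the cycles with fewer than $g$ atoms, or fewer than $g$ handles, is then empty for every input program. On these programs it carries no information about the stable models or about the cost of a repair.

### 8.2 Kernels of digraphs

A *kernel* of a digraph is an independent set $Z$ such that every other vertex has an arc into $Z$. The stable models of a simple program are the complements of the kernels of its dependency graph (see Dimopoulos and Torres 1996). Richardson (1953) proved that a finite digraph without odd directed cycles has a kernel. The next result shows that excluding only the short cycles does not even bring a digraph close to having one.

**Corollary 3.** There are constants $c,\varepsilon,d>0$ and arbitrarily large digraphs with $n$ vertices, maximum degree at most $d$ and no directed cycle shorter than $c\log n$, which still have no kernel after any sequence of fewer than $\varepsilon n$ vertex deletions, arc deletions and arc insertions.

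*Proof.* Take the dependency graph of a program $\Pi$ from Corollary 1. Suppose that $k$ operations produce a digraph with a kernel $Z$, and put $M=At(\Pi)\setminus Z$. Let $p$ be a vertex that was not deleted and is not the tail of an arc inserted or deleted by an arc operation. Then $p\in M$ exactly when $p$ has an arc into $Z$ in the original digraph, so the equation of $p$ holds. By Lemma 1(2), $k\ge \mathrm{cost}_\Pi(M)\ge\varepsilon n$. ∎

### 8.3 Recognizing programs that are far from consistent

Costantini (2006) suggests checking consistency in stages, with a cheap first stage that discards many inconsistent programs. Unless P = NP, no sound polynomial-time stage discards all programs whose distance is at least some fixed fraction of their atoms, even when all cycles are long.

**Corollary 4.** There are constants $c,\varepsilon>0$ for which the following problem is NP-hard. Given a simple canonical program $\Pi$ with $n$ atoms, all of whose cycles have at least $c\log n$ atoms and $c\log n$ handles, distinguish the case where $\Pi$ is consistent from the case where $\delta(\Pi)\ge\varepsilon n$.

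*Proof.* By the PCP theorem (Arora et al. 1998), for some $\eta>0$ it is NP-hard to distinguish satisfiable 3-CNF formulas with $r$ clauses from those in which every assignment falsifies at least $\eta r$ clauses. Regard the formula as a constraint system of size $\Theta(r)$, with one circuit for each clause. Proposition 2 and Lemma 4 give a simple canonical program with $O(r)$ atoms, whose cycles have $\Omega(\log r)$ atoms and handles. Its distance from consistency is exactly the least number of falsified clauses. ∎
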